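# THE LIPSCHITZ CAPACITY OF NEURAL COMPUTATION ON DERIVATION TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many symbols can a Lipschitz module manipulate when both of its arguments are earlier outputs? We study worst-case correct evaluation of derivation trees of height at most $T$ in $\ell_\infty^d$, with leaf encodings in $[-B,B]^d$ and a disturbance of radius $\sigma$ at every node. Decoders, intermediate representations, and network size are unrestricted. Put $R=B/\sigma$ and $\Phi=\min\{R,(RL^T)^{1/(T+1)}\}$. We show that $L$-Lipschitz ReLU modules realize every binary operation on $\lfloor\Phi/8\rfloor^d$ symbols. If $N\ge16$ and $N>(64\Phi)^d$, at most a $2^{-N}$ fraction of the operations on $N$ symbols have any $L$-Lipschitz realization. At unbounded height, precision therefore cannot compensate for a small Lipschitz constant.

Modular arithmetic gives an explicit obstruction. At unbounded height, addition and multiplication modulo $n$ require $L\ge P^{1/(3d)}/4$ at every precision, where $P$ is the largest prime factor of $n$. If outputs must lie in equal-radius decoding balls around one code per residue, the optimum is $\Theta(P^{1/d})$. For a prime modulus $p$ and fixed $d$, allowing $2^{d+1}$ codes per residue lowers it to $\Theta(p^{1/(2d)})$. With unlimited redundancy, the exact exponent remains open.

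## 1 INTRODUCTION

Recursive networks evaluate a symbolic expression by passing vectors from its leaves to its root (Pollack, 1990). With enough units, they implement arbitrary finite tree automata (Gori et al., 1999; Carrasco & Forcada, 2001). High-dimensional vector codes can also support modular addition and multiplication together (Kymn et al., 2023). We ask how sensitive such modules must be when the state dimension is prescribed.

Noise limits the number of states that an analog system can distinguish (Maass & Orponen, 1996). The closest work is that of Anonymous (2027), who prove an exact $\ell_\infty$ packing bound and attain it for serial transitions with ReLU networks of unconstrained size and weights. They also give sufficient Lipschitz and polytope certificates for derivation trees, but no necessary Lipschitz constant. Lower bounds from dynamics are known for restricted classes, such as contractive and affine recurrences (Hammer & Tiňo, 2003; Chung et al., 2026). In computer arithmetic, redundant digits shorten carry propagation (Avizienis, 1961), on-line delay plays a role analogous to $\log L$ (Duprat et al., 1989), and some circuit lower bounds hold for every encoding (Winograd, 1965). We know of no earlier bound that determines the Lipschitz constant needed for tree evaluation with arbitrary redundant representations.

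Our main result determines the capacity for binary operations up to an absolute factor per coordinate, for all dimensions, Lipschitz constants, precisions, and horizons (Theorem 1 and Proposition 1). The packing capacity is attainable in this sense only when $L$ is at least of order $B/\sigma$. Counting all realizations cannot prove this, since at high precision they outnumber the operation tables. We instead follow the smallest cube containing representations of more than half the symbols, and count only what a module can do inside it. The same quantity gives explicit bounds for finite fields and groups (Theorem 2). For prime fields in fixed dimension, redundant codes save a square root over realizations certified by equal-radius balls (Theorems 3 and 4). All proofs are in the appendix.

## 2 FORMAL SETTING

### 2.1 Finite Algebras and Derivation Trees

An *algebra* is a nonempty finite set $S$ with a nonempty finite family $\Omega$ of binary operations. A derivation tree has symbols at its leaves and operations at its internal nodes. Every node has a symbolic value, computed from its children. A single leaf has height zero. We write $\mathbb Z_n$ for the residues modulo $n\ge2$ with operations $+,-,\times$.

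### 2.2 Neural Execution Semantics

All norms, diameters, and Lipschitz constants refer to $\ell_\infty$ unless indicated otherwise. This includes the input space $\mathbb R^d\times\mathbb R^d$. Balls are closed, floors act coordinatewise, and $\mathbf 1$ is the all-ones vector. Fix $d\ge1$, positive numbers $L,B,\sigma$, and a horizon $T\in\{1,2,\dots\}\cup\{\infty\}$. The *resolution* is $R=B/\sigma$.

**Definition 1 (Realization).** *Let $\eta:S\to[-B,B]^d$ be an encoder and $\delta:\mathbb R^d\to S$ a decoder. For each $*\in\Omega$, let $F_*:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz. A leaf with symbol $s$ has state $\eta(s)+\xi$. A node with operation $*$ and child states $x,y$ has state $F_*(x,y)+\xi$. Each node has its own disturbance, with $\|\xi\|\le\sigma$.*

*These data form an $L$-realization at horizon $T$ if, for all disturbances, every node of every finite tree of height at most $T$ decodes to its symbolic value.*

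A *nominal state* is a state in such a tree when all disturbances vanish. Its *label* is its decoded symbol. A symbol may label arbitrarily many nominal states, which need not lie in $[-B,B]^d$ or near its encoding. A *ReLU realization* has finite feed-forward ReLU networks as modules.

**Definition 2 (Centered realization).** *A realization is centered if there is $\rho\ge0$ such that, for all $s,s'\in S$ and $*\in\Omega$, the decoder equals $s$ on the radius-$\rho$ ball around $\eta(s)$, and*
$$\|F_*(\eta(s),\eta(s'))-\eta(s*s')\|\le\rho .$$

Exactness on canonical inputs implies this condition. So does closure of certified neighborhoods with a common radius (Anonymous, 2027, Definitions 12 and 14).

**Running Example: Residues on a Line.** If the residues are placed at $0,\dots,n-1$, multiplication can separate neighboring inputs by a distance of order $n$. For $n=2^e$, reverse the binary digits and read them in base four. Nearby codes are then congruent modulo a large power of two, and the ring operations preserve this relation. At sufficient resolution, this gives an $8$-realization in one dimension for every $e$ and every horizon. We show that nothing comparable exists for large primes.

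## 3 CRITICAL SCALES AND FINITE CODEBOOKS

This section gives one tool for lower bounds and one for constructions.

**Definition 3 (Critical scale).** *Fix a realization of an algebra with at least one surjective operation, and let $2\le\kappa\le|S|$. Set*
$$X_0=\eta(S),\qquad X_{t+1}=\bigcup_{*\in\Omega}F_*(X_t\times X_t).$$
*For finite $t\le T$, the critical scale $r_t$ is the least diameter of a subset of $X_t$ with more than $\kappa/2$ distinct labels.*

**Lemma 1 (Critical-scale estimates).** *For every finite $t\le T$, one has $\delta(X_t)=S$, and:*

*(i) $r_0\le2B$ and $r_t>2\sigma$.*

*(ii) For every integer $k\ge1$, some subset of $X_t$ of diameter at most $r_t/k$ has more than $\kappa/(2k^d)$ labels.*

*(iii) $r_t\ge\sigma\kappa^{1/d}/2$.*

Thus the critical scale cannot shrink by a fixed factor at every level of arbitrarily deep trees.

**Lemma 2 (ReLU realization of a codebook).** *Let $K\subset[0,D]^d$ be a finite set of codes with pairwise distances at least $1$. Give each code a label in $S$, and designate one leaf code for every symbol. For each $*\in\Omega$, let $G_*$ be a $\lambda$-Lipschitz map from a subset of $K\times K$ to $K$, sending labels $(s,s')$ to label $s*s'$. Suppose these maps can evaluate every tree of height at most $T$ from its leaf codes.*

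*If $R\ge4D$, there is a ReLU $2\lambda$-realization at horizon $T$ whose nominal states lie in $4\sigma K$ and keep their labels.*

## 4 CAPACITY UNDER A LIPSCHITZ BOUND

Define
$$\Phi_T=\min\left\{R,\,(RL^T)^{1/(T+1)}\right\}\quad(T<\infty),\qquad \Phi_\infty=\min\{R,L\}.$$

**Theorem 1 (Lipschitz horizon-capacity bound).** *Let $N\ge16$. All but at most a $2^{-N}$ fraction of the binary operations on $N$ symbols have the following property. For all $d,L,T,B,\sigma$, an $L$-realization at horizon $T$ exists only if*
$$N\le(64\,\Phi_T)^d .$$

The proof establishes $r_{t+1}\le64LN^{-1/d}r_t$ for every realization of such an operation. A construction that shrinks its codebook at a comparable rate matches the bound.

**Proposition 1 (Matching realization).** *Every algebra with $|S|\le\lfloor\Phi_T/8\rfloor^d$ has a ReLU $L$-realization at horizon $T$. Its nominal states lie in $[-B,B]^d$.*

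The first term of $\Phi_T$ comes from the packing argument of Anonymous (2027, Theorem 4), applied to the leaves. The second term is smaller whenever $L<R$. For the operations in Theorem 1, it gives
$$R\ge\frac{N^{1/d}}{64}\left(\frac{N^{1/d}}{64L}\right)^{T}.$$
When $L<N^{1/d}/64$, the precision $\log_2R$ must therefore grow linearly with tree height. At horizon $\infty$, one needs $d\ge\log N/\log(64L)$ at every resolution. Packing alone would permit $d=1$.

**Remark 1 (Where the Lipschitz bound is used).** A global constant can be inflated by regions that no execution visits (Anonymous, 2027, Proposition 2). Every lower bound here also holds for the Lipschitz constant restricted to pairs of nominal states. Only the proof of Theorem 1 evaluates a module elsewhere. There one may use a coordinatewise Lipschitz extension of its restriction to $X_t\times X_t$ (McShane, 1934).

## 5 EXPLICIT OBSTRUCTIONS FROM MIXING

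Theorem 1 does not identify a hard operation. The following condition, a form of universal hashing (Carter & Wegman, 1979), gives explicit examples with a smaller exponent.

**Definition 4 (Mixing algebra).** *Let $2\le\kappa\le|S|$. An algebra is $\kappa$-mixing if it has a group operation $\circ$ and an operation $*$, possibly the same one, such that*
$$\Pr_{y}\big[(a*y)\circ b=(a'*y)\circ b'\big]\le1/\kappa$$
*whenever $(a,b)\ne(a',b')$ and $y$ is uniform in $S$.*

**Theorem 2 (Mixing obstruction).** *An $L$-realization of a $\kappa$-mixing algebra at a finite horizon $T$ satisfies*
$$RL^T\ge\left(\kappa^{1/d}/36\right)^{(T-1)/3}.$$
*At horizon $\infty$, it satisfies $L\ge\max\{1,\kappa^{1/(3d)}/4\}$, regardless of $R$.*

**Corollary 1 (Rings and groups).** *The conclusions of Theorem 2 hold in the following cases.*

*(i) The algebra is a finite ring, with addition and multiplication, that has a quotient field of size $\kappa$. For $\mathbb Z_n$, one may take $\kappa$ to be the largest prime factor of $n$.*

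*(ii) The algebra is a nontrivial finite group whose nonidentity conjugacy classes all have size at least $\kappa\ge2$.*

The proofs of Theorems 1 and 2 use only complete binary trees. The group bound therefore applies even if products are evaluated only by balanced parallel reduction.

## 6 MODULAR ARITHMETIC

### 6.1 Centered Realizations

For centered realizations, the largest prime factor determines the optimal constant up to an absolute factor.

**Theorem 3 (Centered arithmetic).** *Let $P$ be the largest prime factor of $n$. Every centered $L$-realization of $\mathbb Z_n$ at horizon $\infty$ has $L\ge P^{1/d}/96$. For all sufficiently large $R$, depending on $n$ and $d$, there is a centered ReLU realization at horizon $\infty$ with $L=8P^{1/d}$.*

Together with Corollary 1, this gives a dichotomy for unrestricted realizations. Fix $d$ and allow the resolution to depend on the modulus. A family of moduli has realizations at horizon $\infty$ with a common Lipschitz constant if and only if its prime factors are bounded.

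### 6.2 A Square-Root Saving from Redundant Codes

For a random operation at horizon $\infty$, redundancy saves at most a constant factor over a single grid of codes. Prime fields behave differently.

**Theorem 4 (Redundant prime-field arithmetic).** *Let $p$ be prime.*

*(i) If $R\ge256\sqrt d\,p^{1/d}$, then $\mathbb Z_p$ has a ReLU realization at horizon $\infty$ with*
$$L=64\sqrt d\,p^{1/(2d)}.$$
*Its nominal states lie in $[-B,B]^d$, and each residue labels at most $2^{d+1}$ of them.*

*(ii) Consider any $L$-realization of $\mathbb Z_p$ at horizon $\infty$. If it has at most $kp$ nominal states, then $10L^2\ge((p-1)/k)^{1/d}$. If all its nominal states lie in $[-B,B]^d$, then $40RL^2\ge p^{2/d}$.*

For fixed $d$, the construction is optimal up to a constant factor among realizations with $O(p)$ nominal states. It is also optimal among realizations whose nominal states stay in the box at resolution $O(p^{1/d})$.

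Each code stores leading digits of both the residue and its discrete logarithm. After addition or subtraction, the residue digits occupy the coarse scale. After a nonzero product, the logarithm digits do. A module then only needs to lift information from the fine scale to the coarse scale.

The radius-$\sigma$ cubes around these codes form a finite polytope certificate in the sense of Anonymous (2027, Theorem 5). In fixed dimension, unions of cubes thus certify modules with $L=O(p^{1/(2d)})$. Any modules certified by neighborhood closure with a common radius have $L=\Omega(p^{1/d})$, whatever encoding they use.

## 7 DISCUSSION, LIMITATIONS, AND CONCLUSION

The results concern deterministic decoding and worst-case correctness. The constructions have no network-size or training guarantee, and they bound the true Lipschitz constant rather than a product of layer norms. We make no claim about serial execution with one canonical operand. The lower bounds are informative when $d$ is below a small multiple of $\log|S|$, so they do not constrain the experiments of Anonymous (2027).

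One exponent is not determined. For $\mathbb Z_p$ at horizon $\infty$, in fixed dimension and with unlimited resolution and redundancy, the optimal $L$ lies between the orders $p^{1/(3d)}$ and $p^{1/(2d)}$.

For arbitrary binary operations, the capacity per coordinate is $\Phi_T$ up to absolute factors. When $L<R$, precision enters only through its $(T+1)$-st root. On deep trees, the Lipschitz constant therefore replaces the resolution as the quantity that limits capacity.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices A.1–A.7 contain the proofs.

## A.1 CRITICAL-SCALE ESTIMATES

*Proof of Lemma 1.* The set $X_t$ is finite and consists of the nominal root states of complete trees of height $t$. For $t<T$, correctness gives
$$\delta(F_*(x,y))=\delta(x)*\delta(y)\qquad(x,y\in X_t).$$
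Surjectivity of one operation yields $\delta(X_t)=S$ by induction. Hence $r_t$ is defined, and $r_0\le2B$.

Disturbing only the root shows that $\delta$ is constant on the radius-$\sigma$ ball around every nominal state. Nominal states with different labels are therefore more than $2\sigma$ apart. Since $\kappa\ge2$, this proves (i).

Enclose a set attaining $r_t$ in a cube of side $r_t$, and divide it into $k^d$ equal subcubes. One subcube contains more than $\kappa/(2k^d)$ labels. This proves (ii).

Finally, take $k=\lceil r_t/(2\sigma)\rceil$, which is at most $r_t/\sigma$ by (i). The subset in (ii) has diameter at most $2\sigma$, so it has one label. Thus $k^d>\kappa/2$, which proves (iii). ∎

## A.2 RELU REALIZATION OF A CODEBOOK

*Proof of Lemma 2.* Scaling inputs and outputs by the same factor preserves Lipschitz constants, so assume $\sigma=1/4$. Then $B\ge D$. Encode symbols by their leaf codes, and decode by the label of a nearest code, with fixed tie-breaking.

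For a map $G=G_*$ with domain $E$, use the following variant of McShane's formula in each output coordinate $j$:
$$F_j(z)=\min_{w\in E}\Big(G_j(w)+2\lambda\max\{0,\|z-w\|-\tfrac14\}\Big).$$
This map is $2\lambda$-Lipschitz. It is a finite ReLU network, because absolute values and finite minima and maxima are.

Suppose $\|z-w_0\|\le1/4$ with $w_0\in E$. The term indexed by $w_0$ equals $G_j(w_0)$. Every other $w\in E$ has $\|w-w_0\|\ge1$, so
$$\|z-w\|-\tfrac14\ge\|w-w_0\|-\tfrac12\ge\tfrac12\|w-w_0\|.$$
Its term is at least $G_j(w)+\lambda\|w-w_0\|\ge G_j(w_0)$. Hence $F(z)=G(w_0)$.

By induction on the tree, every disturbed state is within $1/4$ of the code computed by the maps $G_*$. That code is its unique nearest code and has the correct label. Without disturbances, the state equals the code. ∎

## A.3 LIPSCHITZ HORIZON-CAPACITY BOUND

*Proof of Theorem 1.* We first establish a property of a random table that does not refer to a realization.

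For $m\ge1$, let $\Gamma=\{0,\dots,m-1\}^d$. Call $*$ *$(d,m)$-incompressible* if the following holds. For every $A\subseteq S$ with $|A|>N/2$, every map $\iota:A\to\Gamma$, and every $1$-Lipschitz map $g:\Gamma\times\Gamma\to\Gamma$, some $z\in\Gamma$ satisfies
$$\big|\{a*b:\ a,b\in A,\ g(\iota(a),\iota(b))=z\}\big|>N/2. \tag{1}$$
Set $m_d=\max\{1,\lfloor N^{1/d}/16\rfloor\}$, so that $m_d\ge N^{1/d}/32$.

**Random tables are incompressible.** Choose the $N^2$ entries independently and uniformly. First suppose $16^d\le N$, and put $M=m_d^d\le N/16^d$.

A failure of $(d,m_d)$-incompressibility is witnessed by $A,\iota,g$ and sets $Y_z\subseteq S$ of size at most $N/2$, such that
$$a*b\in Y_{g(\iota(a),\iota(b))}\qquad\text{for all }a,b\in A.$$
For fixed data, this event has probability at most $2^{-|A|^2}\le2^{-N^2/4}$.

There are at most $(M+1)^N\le2^{NM}$ choices of $(A,\iota)$ and at most $2^{NM}$ choices of the sets $Y_z$. We count $g$ by its increments, following Kolmogorov & Tikhomirov (1959). Fix a spanning tree of the grid graph on $\Gamma\times\Gamma$. The value at the root has $M$ choices, and each edge increment has at most $3^d$. Hence there are at most $M3^{dM^2}\le2^{3dM^2}$ maps $g$.

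The base-two logarithm of the number of witnesses is at most
$$2NM+3dM^2\le\frac{N^2}{8}+\frac{3N^2}{256}.$$
The failure probability is therefore at most $2^{-29N^2/256}$, which is at most $e^{-N}$ for $N\ge16$.

At most $N$ dimensions satisfy $16^d\le N$, and $d=1$ is one of them. In every other dimension, $m_d=1$. Incompressibility then only asserts that $|A*A|>N/2$, which follows from the case $d=1$. The table fails to be surjective with probability at most $N(1-1/N)^{N^2}\le Ne^{-N}$.

Since $2Ne^{-N}\le2^{-N}$ for $N\ge16$, all but at most a $2^{-N}$ fraction of tables are surjective and $(d,m_d)$-incompressible for every $d$.

**The critical scale shrinks.** Fix such a table and any realization with module $F$. Take $\kappa=N$ and $m=m_d$, and let $t<T$. Choose $U\subseteq X_t$ attaining $r_t$. Put $A=\delta(U)$, and choose $x_a\in U$ with label $a$ for each $a\in A$.

Enclose $U$ in a cube of side $r_t$. Divide it into $m^d$ equal subcubes with centers $c_i$, indexed in the natural way by $i\in\Gamma$. Let $\iota(a)$ index a subcube containing $x_a$. Define
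$$h=\frac{Lr_t}{m},\qquad g_0(i,j)=\left\lfloor\frac{F(c_i,c_j)}{h}\right\rfloor\in\mathbb Z^d .$$
The map $(i,j)\mapsto F(c_i,c_j)/h$ is $1$-Lipschitz. If two reals differ by at most an integer $k$, so do their floors. Thus $g_0$ is also $1$-Lipschitz. Its range has diameter at most $m-1$, so an integer translate $g$ of $g_0$ takes values in $\Gamma$.

Choose $z$ satisfying (1). For all pairs $(a,b)$ with $g(\iota(a),\iota(b))=z$, the points $F(c_{\iota(a)},c_{\iota(b)})$ lie in one cube of side $h$. Each $F(x_a,x_b)$ is within $h/2$ of the corresponding point. These states form a subset of $X_{t+1}$ of diameter at most $2h$, with more than $N/2$ labels. Hence
$$r_{t+1}\le\frac{2Lr_t}{m}\le\frac{64L}{N^{1/d}}\,r_t .$$

**Iteration.** By Lemma 1, every finite $t\le T$ satisfies
$$\tfrac12\sigma N^{1/d}\le r_t\le2B\left(64LN^{-1/d}\right)^t,$$
and therefore $N^{(t+1)/d}\le4R(64L)^t$. Taking $t=0$ gives $N^{1/d}\le4R$. For finite $T$, taking $t=T$ gives $N^{1/d}\le64(RL^T)^{1/(T+1)}$. For $T=\infty$, letting $t\to\infty$ gives $N^{1/d}\le64L$. ∎

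## A.4 MATCHING REALIZATION

*Proof of Proposition 1.* Constant maps suffice when $|S|=1$. Otherwise $m=\lfloor\Phi_T/8\rfloor\ge2$. Fix an injection $\iota:S\to\{0,\dots,m-1\}^d$.

If $L\ge2m$, take $K=\iota(S)$. Every map $K\times K\to K$ is $m$-Lipschitz, and $R\ge8m$. Lemma 2 applies with $D=\lambda=m$.

Suppose $L<2m$. Then $T$ is finite, because $\Phi_\infty\le L$. Put $q=8m/L>4$ and $u_t=q^{T-t}$. For $0\le t\le T$, give $s$ the level-$t$ code
$$c_t(s)=u_t\big(m\mathbf 1+\iota(s)\big).$$
Its coordinates lie in $[mu_t,2mu_t)$, whereas all coordinates at higher levels are below $mu_t/2$. It is therefore at distance at least $u_t$ from every other code of the same or a higher level. By symmetry, its distance from a code of level $t'<t$ is at least $u_{t'}\ge u_t$. In particular, all distances are at least $1$.

Use level zero at the leaves. For $t,t'<T$, define
$$G_*\big(c_t(s),c_{t'}(s')\big)=c_{\max\{t,t'\}+1}(s*s').$$
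The level at a node equals the height of its subtree, so all trees of height at most $T$ can be evaluated.

Consider distinct input pairs with maximum levels $\tau\le\tau'$. Both codes in the first pair have level at most $\tau$, so the pairs are at distance at least $u_\tau$. Both outputs lie in $[0,2mu_{\tau+1}]^d$. Thus $G_*$ has Lipschitz constant at most $2m/q=L/4$.

All codes lie in $[0,D]^d$ for $D=2mq^T$, and
$$4D=(8m)^{T+1}/L^T\le R .$$
Lemma 2 completes the proof. ∎

## A.5 MIXING OBSTRUCTION

The next lemma is a standard collision estimate. For fields, it is the averaging over dilations used by Bourgain et al. (2004).

**Lemma 3 (Large image).** *In a $\kappa$-mixing algebra, let $A,A'\subseteq S$ satisfy $|A||A'|>\kappa$. Then some $y\in S$ satisfies $|(A*y)\circ A'|>\kappa/2$.*

*Proof.* Put $k=|A||A'|$, and consider the map $(a,b)\mapsto(a*y)\circ b$ on $A\times A'$. For uniform $y$, the expected number of ordered pairs of inputs with equal images is at most $k+k^2/\kappa<2k^2/\kappa$. Fix $y$ with $E<2k^2/\kappa$ such pairs. By Cauchy–Schwarz, the image has size at least $k^2/E>\kappa/2$. ∎

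*Proof of Theorem 2.* The group operation is surjective, so Lemma 1 applies. Let $T$ be finite, and set
$$g_t=Lr_t/r_{t+1}\qquad(0\le t<T).$$
Apply $F_\circ(\cdot,x)$, for a fixed $x\in X_t$, to a set attaining $r_t$. This preserves its number of labels and multiplies its diameter by at most $L$. Hence $g_t\ge1$.

For $t\le T-2$, put $k=\lceil2g_tg_{t+1}\rceil$ and $k'=\lceil2g_{t+1}\rceil$. Lemma 1(ii) gives $U\subseteq X_t$ and $U'\subseteq X_{t+1}$ with
$$\operatorname{diam}U\le\frac{r_{t+2}}{2L^2},\quad|\delta(U)|>\frac{\kappa}{2k^d},\qquad
\operatorname{diam}U'\le\frac{r_{t+2}}{2L},\quad|\delta(U')|>\frac{\kappa}{2(k')^d}.$$
For any $y\in S$, choose $x\in X_t$ with label $y$. The set
$$\{F_\circ(F_*(u,x),u'):\ u\in U,\ u'\in U'\}\subseteq X_{t+2}$$
has diameter at most $r_{t+2}/2$. Its label set $(\delta(U)*y)\circ\delta(U')$ therefore has size at most $\kappa/2$.

This holds for every $y$, so Lemma 3 gives $|\delta(U)||\delta(U')|\le\kappa$. Consequently $(kk')^d\ge\kappa/4$. Since $kk'\le9g_tg_{t+1}^2$,
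$$g_tg_{t+1}^2\ge\kappa^{1/d}/36 .$$
Multiply over $0\le t\le T-2$. Each $g_t$ is at least $1$ and occurs with exponent at most $3$. Thus
$$\left(\kappa^{1/d}/36\right)^{(T-1)/3}\le\prod_{t=0}^{T-1}g_t=L^T\frac{r_0}{r_T}\le RL^T .$$
The same product also gives $RL^T\ge1$. At horizon $\infty$, both inequalities hold for every finite $T$. Take $T$-th roots, let $T\to\infty$, and use $36^{1/3}<4$. ∎

*Proof of Corollary 1.* In a field, $ay+b=a'y+b'$ has at most one solution $y$ when $(a,b)\ne(a',b')$. A field of size $\kappa$ is therefore $\kappa$-mixing. A realization of a ring gives a realization of each quotient with the same parameters: encode each class by one representative, and compose the decoder with the quotient map. This proves (i).

In a group, $ayb=a'yb'$ is equivalent to $y^{-1}(a'^{-1}a)y=b'b^{-1}$. If $a=a'$ and $b\ne b'$, this never holds. If $a\ne a'$, the left side is uniform on a nonidentity conjugacy class. This proves (ii). ∎

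## A.6 CENTERED ARITHMETIC

*Proof of Theorem 3.*

**Lower bound.** Put $\mu(s,s')=\|\eta(s)-\eta(s')\|$. The decoding balls are disjoint, so $\mu(s,s')>2\rho$ for $s\ne s'$. For such a pair and any $y$,
$$\mu(s*y,s'*y)\le L\mu(s,s')+2\rho\le(L+1)\mu(s,s').$$
Identify the ideal $(n/P)\mathbb Z_n$ with the additive group of $\mathbb F_P$ by $jn/P\mapsto j$. Multiplication by ring elements acts on it by all scalars of $\mathbb F_P$. Hence every translation and every dilation of $\mathbb F_P$ is $(L+1)$-Lipschitz for $\mu$.

Let $m=\lfloor P^{1/d}/8\rfloor$. We claim that $L+1\ge m/4$. We may assume $m\ge1$, so $P\ge11$.

Let $r>0$ be the least $\mu$-diameter of a subset of $\mathbb F_P$ with more than $P/2$ elements. A set attaining $r$ has $k\ge(P-1)/2\ge5P/11$ nonzero elements. Partition their encodings among $m^d\le P/8$ cubes of side $r/m$. By Cauchy–Schwarz, the number of ordered pairs $(a,a')$ of distinct elements in a common part is at least
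$$k\left(\frac{k}{m^d}-1\right)\ge\frac{5P}{11}\cdot\frac{29}{11}>P .$$
Let $H$ be the set of their differences $a'-a$, and let $Q$ be the set of their ratios $a'/a$. A pair is determined by its difference and its ratio, so $|Q||H|>P$.

Translating and dilating these pairs shows that, for all $y\in\mathbb F_P$, $h\in H$, and $q\in Q$,
$$\mu(y,y+h)\le(L+1)r/m,\qquad\mu(y,qy)\le(L+1)r/m .$$
Every element of $Qy+H$ is therefore within $2(L+1)r/m$ of $y$. By Lemma 3, this set has more than $P/2$ elements for some $y$. Hence $r\le4(L+1)r/m$, proving the claim.

It follows that $L+2\ge P^{1/d}/32$. Corollary 1 gives $L\ge1$, so $3L\ge P^{1/d}/32$.

**Upper bound.** We use the classical fact that ring operations preserve congruences. Write $n=p_1\cdots p_e$ as a product of primes, and expand each residue as
$$s=\sum_{i=1}^e s_i\,p_1\cdots p_{i-1},\qquad0\le s_i<p_i .$$
Let $g=\lceil P^{1/d}\rceil$, fix an injection $\iota:\{0,\dots,P-1\}\to\{0,\dots,g-1\}^d$, and set
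$$c(s)=\sum_{i=1}^e(2g)^{e-i}\iota(s_i).$$
Suppose two residues first differ in digit $i$, and put $u=(2g)^{e-i}$. Their later digits contribute at most $(g-1)u/(2g-1)<u/2$ to the distance. The distance between their codes thus lies in $[u/2,gu]$. It is also a positive integer.

Given two distinct input pairs, let $i$ be the first digit at which either argument differs. The input distance is at least $u/2$. Corresponding inputs are congruent modulo $p_1\cdots p_{i-1}$, so the outputs are too. The output codes are then within $gu$.

Each operation is therefore $2g$-Lipschitz on codes. For large enough $R$, Lemma 2 gives a realization with constant $4g\le8P^{1/d}$. It is exact on encodings, and hence centered. ∎

## A.7 REDUNDANT PRIME-FIELD ARITHMETIC

Residues with similar leading digits may also have similar logarithms. The following lemma separates them without an equidistribution estimate. It uses the device of adding a monotone map to the identity (Minty, 1962).

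**Lemma 4 (Expanding placement).** *Let $|A|\le m^d$, and let $\gamma:A\to[0,2m]^d$ be arbitrary. There is $\phi:A\to[0,3m]^d$ such that, for $s\ne s'$,*
$$\sqrt d\,\|\phi(s)-\phi(s')\|\ge\max\{1,\|\gamma(s)-\gamma(s')\|\}.$$

*Proof.* Choose an injection $\pi:A\to\{0,\dots,m-1\}^d$ maximizing $\sum_s\langle\gamma(s),\pi(s)\rangle$. Exchanging two values of $\pi$ shows that
$$\langle\gamma(s)-\gamma(s'),\,\pi(s)-\pi(s')\rangle\ge0 .$$
Set $\phi=\gamma+\pi$. Then $\|\phi(s)-\phi(s')\|_2^2\ge\|\gamma(s)-\gamma(s')\|_2^2+1$. The inequalities $\|v\|\le\|v\|_2\le\sqrt d\,\|v\|$ finish the proof. ∎

*Proof of Theorem 4(i).* Let $m=\lceil p^{1/(2d)}\rceil$, so that $p\le m^{2d}$.

**Two coordinate systems.** For $M\in\{p,p-1\}$ and $z$ modulo $M$, define
$$h_M(z)=m\big(\{z/M\},\{mz/M\},\dots,\{m^{d-1}z/M\}\big)\in[0,m)^d,$$
where braces denote fractional parts. This map is additive modulo $m\mathbb Z^d$. The vector $\lfloor h_M(z)\rfloor$ lists the first $d$ base-$m$ digits of $\{z/M\}$. Each value of this vector is therefore taken by at most $\lceil M/m^d\rceil\le m^d$ residues.

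Fix a primitive root modulo $p$ and its discrete logarithm. Set
$$\alpha(s)=h_p(s),\qquad\beta(s)=h_{p-1}(\log s)\ \ (s\ne0),\qquad\beta(0)=2m\mathbf 1 .$$

**The codebook.** For each $u\in\{0,\dots,2m-1\}^d$, define two clusters:
$$A_{0,u}=\{s:\lfloor\alpha(s)\rfloor\equiv u\bmod m\},\qquad
A_{1,u}=\{s\ne0:\lfloor\beta(s)\rfloor\equiv u\bmod m\}.$$
Each cluster has at most $m^d$ elements, and each residue belongs to at most $2^{d+1}$ clusters. Apply Lemma 4 to $A_{0,u}$ with $\gamma=\beta$, and to $A_{1,u}$ with $\gamma=\alpha$. Call the resulting maps $\phi_{\epsilon,u}$. Give $s\in A_{\epsilon,u}$ the code
$$c(\epsilon,u,s)=\sqrt d\,\Big(4m\,(u+2m\epsilon\mathbf 1)+\phi_{\epsilon,u}(s)\Big).$$

All codes lie in $[0,D]^d$ with $D=16\sqrt d\,m^2$. Codes from different clusters are at distance at least $m$.

Within a cluster, one of $\alpha,\beta$ has constant floor, and Lemma 4 controls the other. Thus the codes $x,x'$ of distinct labels $s,s'$ in one cluster satisfy
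$$\|x-x'\|\ge\max\{1,\|\alpha(s)-\alpha(s')\|,\|\beta(s)-\beta(s')\|\}. \tag{2}$$

**The operations.** Use $c(0,\lfloor\alpha(s)\rfloor,s)$ as the leaf code of $s$. On any input codes with labels $a,b$, define the outputs by
$$
\begin{aligned}
G_+&=c\big(0,\lfloor\alpha(a)+\alpha(b)\rfloor,\,a+b\big),\\
G_-&=c\big(0,\lfloor\alpha(a)-\alpha(b)+m\mathbf 1\rfloor,\,a-b\big),\\
G_\times&=\begin{cases}c\big(1,\lfloor\beta(a)+\beta(b)\rfloor,\,ab\big),&ab\ne0,\\ c(0,0,0),&ab=0.\end{cases}
\end{aligned}
$$
Each index lies in $\{0,\dots,2m-1\}^d$. Additivity of $h_M$ shows that each output label belongs to the indicated cluster.

**The Lipschitz constant.** Let two distinct input pairs have distance $\Delta\ge1$. If $\Delta\ge m$, the output distance is at most $D\le16\sqrt d\,m\Delta$.

Suppose $\Delta<m$. Corresponding inputs then share a cluster. By (2), their $\alpha$-values differ by at most $\Delta$, as do their $\beta$-values. Since $\beta(0)$ is more than $m$ away from every other value of $\beta$, corresponding labels are both zero or both nonzero.

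For multiplication with a zero argument, the two outputs coincide. In every other case, the outputs have the same $\epsilon$, and their indices $u$ differ by at most $2\Delta+1$. Their distance is at most
$$\sqrt d\,\big(4m(2\Delta+1)+3m\big)\le15\sqrt d\,m\Delta .$$

All three maps are therefore $\lambda$-Lipschitz with $\lambda=16\sqrt d\,m$. Since $m\le2p^{1/(2d)}$, we have $2\lambda\le64\sqrt d\,p^{1/(2d)}$ and $4D\le256\sqrt d\,p^{1/d}$. Lemma 2 applies with $T=\infty$. ∎

*Proof of Theorem 4(ii).* Let $X$ be the set of all nominal states. It contains the encodings and is closed under the modules. Let $r$ be the infimum of the distances between differently labeled points of $X$. As in Appendix A.1, $2\sigma\le r\le2B$.

Choose $x,x'\in X$ with different labels and $\|x-x'\|\le2r$. An affine map $s\mapsto sy+w$ can send their labels to any prescribed ordered pair of distinct residues. Its implementation
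$$z\mapsto F_+\big(F_\times(z,\eta(y)),\eta(w)\big)$$
is $L^2$-Lipschitz. Hence all $p(p-1)$ ordered pairs of distinct labels occur in $X$ at distance at most $2L^2r$. In particular, $L^2\ge1/2$.

Tile $\mathbb R^d$ by half-open cubes of side $r$, with a corner at $-B\mathbf 1$. Each tile meeting $X$ carries exactly one label. Let $M$ be the number of these tiles. Points at distance at most $2L^2r$ have tile indices differing by at most $2L^2+1$ in each coordinate. Counting ordered pairs of tiles gives
$$p(p-1)\le M(4L^2+3)^d\le M(10L^2)^d .$$

If $|X|\le kp$, then $M\le kp$, which proves the first bound. If $X\subseteq[-B,B]^d$, then
$$M\le(2B/r+1)^d\le(4B/r)^d\le(2R)^d .$$
Using $p(p-1)\ge p^2/2$ gives $40RL^2\ge p^{2/d}$. ∎
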